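\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\var}{{\sf var}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\hD}{\widehat{D}_{n,m}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf Nearest neighbor estimation of the\\[1mm] Kullback--Leibler divergence when the\\[2mm] chi-square divergence is infinite}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.4cm
{\small
{\bf Abstract} We study the nearest neighbor estimate, with fixed ranks, of the Kullback--Leibler divergence between densities $p$ and $q$ on $\R^d$ such that $\int p^2/q=\infty$. The densities need not be continuous, but their logarithms must decrease regularly at a common rate $|x|^\beta$. All finite mixtures of nondegenerate Gaussian densities satisfy this tail condition. We find the order of the variance and a necessary and sufficient condition for asymptotic normality about the mean. Although the influence function has infinite variance, non-Gaussian stable limits never occur. Under a bound on the Hessians of the log-densities, the limit is always normal for $d\ge2$, and we obtain an asymptotic formula for the bias. For Gaussian measures on the line with variance ratio greater than two and comparable sample sizes, the limit is an explicit non-normal functional of a Poisson process.}

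\vskip0.2cm
\noindent{\bf AMS Subject Classification} 60F05, 62G20, 60G55

\section{Introduction}

Let $P$ and $Q$ be probability measures on $\R^d$ with densities $p$ and $q$. Their Kullback--Leibler divergence is
$$
D=D(P\|Q)=\int_{\R^d}p(x)\log\frac{p(x)}{q(x)}\,dx .
$$
It has to be estimated from independent i.i.d.\ samples $\mathbb X_n=\{X_1,\dots,X_n\}$ from $P$ and $\Y_m=\{Y_1,\dots,Y_m\}$ from $Q$. Fix $k,l\in\mathbb N$. Let $R_{n,k}(i)$ be the Euclidean distance from $X_i$ to its $k$-th nearest neighbor in $\mathbb X_n\setminus\{X_i\}$, and let $V_m(x)$ be the distance from $x$ to its $l$-th nearest neighbor in $\Y_m$. With $\psi$ denoting the digamma function, put
\begin{equation}\label{est}
\hD=\psi(k)-\psi(l)+\frac1n\sum_{i=1}^n\log\frac{mV_m(X_i)^d}{(n-1)R_{n,k}(i)^d}.
\end{equation}
This estimate goes back to Wang, Kulkarni and Verd\'u \cite{WKV}, who built on \cite{KL}. Bulinski and Dimitrov \cite{BD} proved its asymptotic unbiasedness and $L^2$-consistency as $n,m\to\infty$. Their conditions require neither smoothness nor bounded supports, and they hold for every pair of nondegenerate Gaussian measures. The next questions are how large the error is and how it is distributed.

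The usual answer comes from the linearization of $D$,
\begin{equation}\label{lin}
\frac1n\sum_{i=1}^n\Big(\log\frac{p(X_i)}{q(X_i)}-D\Big)-\frac1m\sum_{j=1}^m\Big(\frac{p(Y_j)}{q(Y_j)}-1\Big).
\end{equation}
The second sum has infinite variance when
\begin{equation}\label{chi}
\int_{\R^d}\frac{p(x)^2}{q(x)}\,dx=\infty .
\end{equation}
This case is common. For Gaussian measures it occurs as soon as the variance of $P$ in one direction is at least twice that of $Q$. Above that threshold, \eqref{lin} suggests a stable limit of index less than two.

We develop the limit theory of $\hD$ under \eqref{chi}, for measurable densities with regular tails of a common exponential order $\beta$ (condition \eqref{class} below). The prediction of \eqref{lin} turns out to be wrong. The estimate truncates the likelihood ratio by itself, at the place where the spacing of the $Y$-sample reaches the length scale of $q$. The variance has the order of $1/n$ plus $1/m$ times a truncated chi-square integral. Asymptotic normality about the mean is \emph{equivalent} to a condition of Lindeberg--Feller type on the truncated ratio (Theorem~\ref{t1}). Under a Hessian bound this condition always holds for $d\ge2$, whereas for Gaussian mixtures it can fail in every dimension. For smooth densities Theorem~\ref{t2} gives an asymptotic formula for the bias, including the case where the classical coefficient of $m^{-2/d}$ diverges. Theorem~\ref{t3} identifies the non-normal limit for Gaussian measures on the line.

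For the entropy estimate, bias expansions and central limit theorems are in \cite{DF,BSY}, and a criterion for $L^1$-consistency is in \cite{DG}. Upper bounds for the bias and variance of divergence estimates with fixed ranks are obtained in \cite{SP,ZL}. The paper \cite{ZL} allows unbounded supports and also gives minimax bounds. Asymptotic normality of divergence estimates with growing ranks is proved in \cite{MH} for densities bounded away from zero. Berrett and Samworth \cite{BS} prove it for much wider classes, with the finite variance of \eqref{lin}. Rates under smoothness of $p/q$ alone are studied in \cite{HM}. We know of no earlier limit law for \eqref{est} under \eqref{chi}.

The normal approximation below uses the general bounds of \cite{Ch,LPS}. The mechanism for $d\ge2$, a slowly growing number of nearly independent contributions from the edge of the sample, is familiar from Gaussian polytopes \cite{BV}. To prove necessity we split off an independent part of the limit whose left tail is lighter than any Gaussian tail, and we apply Cram\'er's decomposition theorem.

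Section 2 contains the statements. Theorems \ref{t1}, \ref{t2} and \ref{t3} are proved in Sections 3, 4 and 5. The remaining proofs are in the Appendix.

\section{Main results}

We write $B(x,r)$ for the closed ball, $\omega_d$ for the volume of the unit ball, and $\jb{x}=(1+|x|^2)^{1/2}$. Positive constants $c,C$ may depend on $d,k,l,p,q$, and $a\asymp b$ means $cb\le a\le Cb$. Sample sizes are assumed to be large enough.

Fix $\beta>0$ and set $g(x)=\jb{x}^{\beta-1}$. A density $f$ belongs to $\mathcal F_\beta$ if there is $U_f\in C^1(\R^d)$ such that
\begin{equation}\label{class}
f\asymp e^{-U_f}\ \text{ and }\ |\nabla U_f|\le Cg\ \text{ on }\R^d,\qquad x\cdot\nabla U_f(x)\ge c|x|^\beta\ \text{ for large }|x|.
\end{equation}
The density itself is only required to be measurable. The class is closed under finite mixtures, because the gradient of $-\log\sum_i e^{-U_i}$ is a convex combination of the $\nabla U_i$. Thus $\mathcal F_2$ contains all finite mixtures of nondegenerate Gaussian densities. Sometimes we also assume
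\begin{equation}\label{hess}
U_f\in C^2(\R^d),\qquad \|\nabla^2U_f(x)\|\le C\jb{x}^{\beta-2}.
\end{equation}
We write $f\in\mathcal S_\beta$ if \eqref{class} and \eqref{hess} hold with $U_f=-\log f$.

For $p,q\in\mathcal F_\beta$ introduce
\begin{equation}\label{as}
\Omega_m=\{x:\ mq(x)\ge g(x)^d\},\qquad
s_m^2=\frac1m\int_{\Omega_m}\frac{p^2}{q}\,dx,\qquad
a_m=\frac1m\sup_{\Omega_m}\frac pq .
\end{equation}
Under \eqref{chi} we have $ms_m^2\to\infty$. Let $\hD^*=(\hD-\e\hD)/(\var\,\hD)^{1/2}$.

\begin{thm}\label{t1}
Let $p,q\in\mathcal F_\beta$ satisfy \eqref{chi}, and fix $k,l\in\mathbb N$.

\noindent 1) One has $\var\,\hD\asymp n^{-1}+s_m^2$.

\noindent 2) Along any sequence $n,m\to\infty$, the variable $\hD^*$ converges in law to $N(0,1)$ if and only if
\begin{equation}\label{crit}
\frac{a_m^2}{n^{-1}+s_m^2}\to0 .
\end{equation}

\noindent 3) Every limit point of the laws of $\hD^*$ as $n,m\to\infty$ is nondegenerate. No centering and scaling of $\hD$ gives a nondegenerate stable limit of index less than two.
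\end{thm}

\begin{cor}\label{c1}
Under the conditions of Theorem \ref{t1}, suppose that $U_p$ and $U_q$ satisfy \eqref{hess}. Then $a_m/s_m\le C(\log m)^{-(d-1)/4}$. Hence, for $d\ge2$, $\hD^*$ is asymptotically standard normal as $n,m\to\infty$, whatever the relation between $n$ and $m$.
\end{cor}

The Hessian bound cannot be omitted.

\begin{cor}\label{c2}
Let $d\ge1$, $P=N(0,8I)$ and $Q=\frac1d\sum_{i=1}^dN(0,I+e_ie_i^{T})$, where $e_i$ are the coordinate vectors. Then \eqref{chi} holds, and $\hD^*$ is not asymptotically normal when $n\ge m\to\infty$.
\end{cor}

We turn to the bias. Let $X\sim P$ be independent of $\Y_m$, and put
$$
I_q(x,r)=\frac{Q(B(x,r))}{\omega_dr^d},\qquad
b_{m,l}(p,q)=\e\log\frac{I_q(X,V_m(X))}{q(X)},\qquad
\Xi(x)=\frac{|\nabla\log q(x)|^d}{q(x)} .
$$
Let $G_l$ have the Gamma distribution with shape $l$ and scale $1$. Define increasing functions $\varphi,\Psi,h_l$ on $[0,\infty)$ by
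$$
\varphi(v)=\frac1{\omega_d}\int_{B(0,1)}e^{vz_1}dz,\qquad
\Psi\big(\omega_dv^d\varphi(v)\big)=\log\varphi(v),\qquad h_l(u)=\e\Psi(uG_l).
$$

\begin{thm}\label{t2}
Let $p\in\mathcal S_{\beta'}$ and $q\in\mathcal S_\beta$ for some $\beta,\beta'>0$. Then
\begin{equation}\label{bias}
\e\hD-D=b_{n-1,k}(p,p)-b_{m,l}(p,q)+O(n^{-1}+m^{-1}),
\end{equation}
and the following statements hold as $m\to\infty$.

\noindent 1) If $\e\,\Xi(X)^{2/d}<\infty$, then
$$
m^{2/d}\,b_{m,l}(p,q)\to\frac{\Gamma(l+2/d)}{2(d+2)\Gamma(l)\,\omega_d^{2/d}}\int_{\R^d}\frac{p\,\Delta q}{q^{1+2/d}}\,dx .
$$
2) If $\e\,\Xi(X)^{2/d}=\infty$, then $b_{m,l}(p,q)\sim\e\,h_l(\Xi(X)/m)$.
\end{thm}

Now let $P=N(\mu_X,\Sigma_X)$ and $Q=N(\mu_Y,\Sigma_Y)$ be nondegenerate. Let $1/\gamma$ be the largest eigenvalue of $S=\Sigma_Y^{-1/2}\Sigma_X\Sigma_Y^{-1/2}$, and let $d_0$ be its multiplicity. Let $\delta$ be the length of the projection of $\Sigma_Y^{-1/2}(\mu_X-\mu_Y)$ onto the corresponding eigenspace. Set $\kappa=d_0-1$ if $\delta=0$, and $\kappa=(d_0-1)/2$ if $\delta>0$. Condition \eqref{chi} means that $\gamma\le1/2$. Finally, put
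$$
T(u)=\p(\Xi(X)>u),\qquad L=\sqrt{2\log m},\qquad
c_{d,l}(\gamma)=\frac{\Gamma(l+\gamma)}{\Gamma(l)}\int_0^\infty u^{-\gamma}\,d\Psi(u).
$$
The last constant is finite and positive for $0<\gamma<2/d$.

\begin{cor}\label{c3}
For nondegenerate Gaussian $P$ and $Q$, the function $T$ is regularly varying with index $-\gamma$, and
$$
T(m)\asymp m^{-\gamma}L^{\gamma d+\kappa-1}e^{\gamma\delta L}.
$$
1) If $\gamma<2/d$, then $b_{m,l}(p,q)\sim c_{d,l}(\gamma)T(m)$.

\noindent 2) If $\gamma<1/2$, then $s_m\asymp T(m)L^{-(d+\kappa-1)/2}$.

\noindent 3) If $d\ge2$, $\gamma<\min\{1/2,2/d\}$ and $m/n$ is bounded, then $(\hD-D)/T(m)\to-c_{d,l}(\gamma)$ in $L^2$.

\noindent 4) If $\gamma\le1/2$ and $m/n$ is bounded, then $\hD^*$ is asymptotically normal if and only if $d\ge2$ or $\gamma=1/2$.
\end{cor}

In case 3) the bias exceeds the standard deviation by a power of $\log m$. The normal limit therefore does not give confidence intervals for $D$ there. On the line the two errors have the same order, and the limit can be centered at $D$.

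Consider a Poisson process on $\R$ with intensity $e^{-v}dv$. Let $\rho_l(v)$ be the distance from $v$ to its $l$-th nearest point, and set
$$
Z_J=\gamma\int_{-J}^J\big(\log(2e^{-v}\rho_l(v))-\psi(l)\big)e^{-\gamma v}\,dv .
$$

\begin{thm}\label{t3}
Let $d=1$, let $P$ and $Q$ be nondegenerate Gaussian, and let $\gamma=\Sigma_Y/\Sigma_X<1/2$. Then $Z_J$ converges in $L^2$, as $J\to\infty$, to a nondegenerate variable $Z$ such that $z^{-2}\log\p(Z<-z)\to-\infty$ as $z\to\infty$. If $m\to\infty$ and $nT(m)^2\to\infty$, in particular if $m/n$ is bounded, then
$$
\frac{\hD-D}{T(m)}\stackrel{law}{\longrightarrow}
\begin{cases}Z,&\mu_X\ne\mu_Y,\\ (Z+\widetilde Z)/2,&\mu_X=\mu_Y,\end{cases}
$$
where $\widetilde Z$ is an independent copy of $Z$.
\end{thm}

No estimate can improve on the rate $T(m)$ by more than a power of $\log m$ uniformly over a nonparametric neighborhood of $Q$.

\begin{prop}\label{p1}
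Let $P,Q$ be nondegenerate Gaussian with $\gamma<1/2$, and fix $J\in\mathbb N$ and $\varepsilon>0$. Let $\mathcal N$ be the set of probability measures with densities $qe^{\phi}$, where $\phi$ and its derivatives up to order $J$ are bounded by $\varepsilon$. There is $C$ such that all estimates $\widehat\theta_m$ based on $\Y_m$, with $P$ known, satisfy
$$
\liminf_{m\to\infty}\ \sup_{Q'\in\mathcal N}\p_{Q'}\big(|\widehat\theta_m-D(P\|Q')|\ge T(m)(\log m)^{-C}\big)\ge\tfrac12 .
$$
\end{prop}

\section{Proof of Theorem \ref{t1}}

The main object is $\int\log V_m\,dP$. Steps 1--4 treat it for a Poisson sample. Step 5 returns to $\Y_m$, Step 6 adds the $X$-sample, and Step 7 concludes.

\medskip
{\it Step 1. Geometric estimates.} By \eqref{class}, $c\jb{x}^\beta-C\le U_f(x)\le C\jb{x}^\beta$. Moreover,
\begin{equation}\label{loc}
g(y)\asymp g(x),\qquad |U_f(y)-U_f(x)|\le Cg(x)|x-y|\qquad\text{if }|x-y|\le\jb{x}/2 .
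\end{equation}
Since $1/g(x)\le\jb{x}$, the functions $p,q,g$ vary by bounded factors on $B(x,1/(2g(x)))$.

\begin{lem}\label{l1}
For $x\in\R^d$ and $0<r\le r'\le2\jb{x}$,
$$
Q(B(x,r))\ge c\,q(x)r^de^{cg(x)r},\qquad Q(B(x,r'))\ge c\,\frac{r'}r\,Q(B(x,r)).
$$
\end{lem}

For a finite set $\Pi$, let $\bar V(x,\Pi)$ be the minimum of $2\jb{x}$ and the distance from $x$ to the $l$-th nearest point of $\Pi$. That distance is infinite if $\Pi$ has fewer than $l$ points. Put
$$
\eta_m(x)=\log\big(\omega_d\,m\,q(x)V_m(x)^d\big),\qquad \Phi_m=\int\eta_m\,dP .
$$

\begin{lem}\label{l2}
For each $j\ge1$, uniformly in $x$ and $m$,
$$
\|\eta_m(x)\|_j\le C_j\jb{x}^\beta,\qquad \big\|\log\big(V_m(x)/\bar V(x,\Y_m)\big)\big\|_j\le C_je^{-c_jm}.
$$
\end{lem}

Introduce $t(x)=U_q(x)+d\log g(x)-\log m$, so that $mq\asymp g^de^{-t}$. Outside a fixed ball, the radial derivatives of $t$ and of $U_p$ are both positive and of order $g$. Fix $\varepsilon\in(0,1/2]$ such that $\partial_rU_p\ge2\varepsilon\,\partial_rt$ there. For Borel sets $E$ define
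$$
\lambda=mQ,\qquad \nu(dx)=g^d\max\{e^{-t},e^{-\varepsilon t}\}\,dx,\qquad w=\frac{dP}{d\nu},\qquad \sigma^2(E)=\int_Ew^2\,d\nu .
$$
All these objects depend on $m$. The measure $\nu$ is finite. On each set $\{t\le\mathrm{const}\}$ we have $\nu\asymp\lambda$ and $w\asymp p/(mq)$.

\begin{lem}\label{l3}
One has $\sup w\asymp\sup_{\{t\le0\}}w\asymp a_m$ and $\sigma^2(\R^d)\asymp s_m^2$. For $u\ge0$, $\sigma^2(\{t>u\})\le Ce^{-\varepsilon u}s_m^2$.
\end{lem}

Integration of $w^2$ over $B(y,1/(2g(y)))$ gives
\begin{equation}\label{onecell}
s_m^2\ge c\,w(y)^2e^{-t(y)}\quad\text{for all }y,\qquad\text{and hence}\quad a_m\le Cs_m .
\end{equation}
Set $M(x,y)=\lambda(B(x,|x-y|))$ if $|x-y|\le2\jb{x}$, and $M(x,y)=\infty$ otherwise. By Lemma \ref{l1},
\begin{equation}\label{M}
M(x,y)\ge c\,e^{-t(x)}v^de^{cv},\qquad v=g(x)|x-y| .
\end{equation}

\begin{lem}\label{l4}
For every $x$, the image of $\lambda$ under $M(x,\cdot)$ is dominated by Lebesgue measure on $[0,\infty)$. For every $y$ and $u>0$, $\nu\{x:M(x,y)\le u\}\le C(u+u^\varepsilon)$.
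\end{lem}

Let $\Pi$ be a Poisson process with intensity $\lambda$, or a sample $\Y_j$ with $j\ge m/2$. For every ball $B$,
\begin{equation}\label{void}
\p(\Pi(B)<l)\le2^l\,\e\,2^{-\Pi(B)}\le2^le^{-\lambda(B)/4}.
\end{equation}
Let $u=M(x,y)<\infty$. By \eqref{void} and the second inequality of Lemma \ref{l1},
$$
\p\big(\bar V(x,\Pi)>e^z|x-y|\big)\le C\exp(-cu-cue^z),\qquad z\ge0 .
$$
Integrating in $z$, we obtain
\begin{equation}\label{ker}
\Big\|\log_+\frac{\bar V(x,\Pi)}{|x-y|}\Big\|_4\le\min\{K,K^2\}(x,y),\qquad K=C\Big(1+\log_+\frac1M\Big)e^{-cM},
\end{equation}
with suitable constants and with $K=0$ for $M=\infty$. Lemma \ref{l4} shows that
\begin{equation}\label{schur}
\sup_x\int K(x,y)\,\lambda(dy)\le C,\qquad \sup_y\int(K+K^2)(x,y)\,\nu(dx)\le C .
\end{equation}
Put $A_E(y)=\int_EK(x,y)P(dx)$ and $A=A_{\R^d}$. Since $P=w\nu$, the Cauchy--Schwarz inequality gives $A_E(y)^2\le C\int_Ew(x)^2K(x,y)\nu(dx)$. Consequently, for Borel sets $E,H$,
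\begin{equation}\label{A}
\int_HA_E^2\,d\lambda\le C\sigma^2(E)\sup_{x\in E}\int_HK(x,y)\lambda(dy),\qquad A\le Ca_m,\qquad\int A\,d\lambda\le C .
\end{equation}

\medskip
{\it Step 2. Variance and normal approximation.} From now on $\Pi$ is the Poisson process. We realize it as $\Y_N$, with an independent Poisson variable $N$ of mean $m$. Define
$$
F_E(\Pi)=d\int_E\log\bar V(x,\Pi)\,P(dx),\qquad F=F_{\R^d}.
$$
Lemma \ref{l2} and monotonicity in $j$ give $\|F_E(\Y_j)\|_4\le C\log(j+2)$. Hence $F_E=F_E(\Pi)$ is square integrable.

Let $\cD_y$ be the increment caused by adding the point $y$. We have
$$
0\le-\cD_y\log\bar V(x,\Pi)\le\log_+\big(\bar V(x,\Pi)/|x-y|\big),
$$
and the right-hand side can only decrease when another point is added. It therefore also bounds $|\cD_z\cD_y\log\bar V(x,\Pi)|$. By symmetry in $y,z$, Minkowski's inequality and \eqref{ker},
\begin{equation}\label{diff}
\|\cD_yF_E\|_4\le dA_E(y),\qquad\|\cD_z\cD_yF\|_4\le d\widetilde A(y,z),
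\end{equation}
where $\widetilde A(y,z)=\int K(x,y)K(x,z)P(dx)$. By \eqref{schur},
\begin{equation}\label{A2}
\widetilde A\le Ca_m,\qquad\int\widetilde A(y,z)\lambda(dy)\le CA(z).
\end{equation}

For a lower bound, let $t(y)\le t_0$ and take $r=\frac1{16}\min\{(mq(y))^{-1/d},1/g(y)\}$. With probability at least $c(t_0)>0$, the process has exactly $l-1$ points in $B(y,r)$ and no other points in $B(y,8r)$. On this event, adding $y$ reduces $\bar V(x,\Pi)$ from at least $7r$ to at most $2r$ for all $x\in B(y,r)$. Thus
\begin{equation}\label{low}
-\e\,\cD_yF_E\ge c(t_0)\,w(y)\qquad\text{if }t(y)\le t_0\text{ and }E\supset B(y,1/g(y)).
\end{equation}

Every square integrable Poisson functional $F'$ satisfies
$\int(\e\cD_yF')^2\lambda(dy)\le\var\,F'\le\int\e(\cD_yF')^2\lambda(dy)$.
These are the first chaos bound and the Poincar\'e inequality \cite[Chapter 18]{LP}. Together with \eqref{A}, \eqref{diff} and \eqref{low}, they yield
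\begin{equation}\label{varF}
\var\,F_E\le C\sigma^2(E),\qquad\var\,F\asymp s_m^2 .
\end{equation}

Let $F^*=(F-\e F)/(\var\,F)^{1/2}$. By the second order Poincar\'e inequality \cite[Theorem 1.1]{LPS} and H\"older's inequality, the Wasserstein distance from $F^*$ to $N(0,1)$ is at most
$$
C\,\frac{J_1^{1/2}+J_2^{1/2}}{\var\,F}+\frac{J_3}{(\var\,F)^{3/2}},
$$
where
\begin{gather*}
J_1=\int\Big(\int\|\cD_yF\|_4\|\cD_z\cD_yF\|_4\,\lambda(dy)\Big)^2\lambda(dz),\\
J_2=\int\Big(\int\|\cD_z\cD_yF\|_4^2\,\lambda(dy)\Big)^2\lambda(dz),\qquad
J_3=\int\e|\cD_yF|^3\lambda(dy).
\end{gather*}
The Cauchy--Schwarz inequality, \eqref{A} and \eqref{A2} give
$$
J_1\le Ca_m\iint A(y)^2\widetilde A(y,z)\lambda(dy)\lambda(dz)\le Ca_m^2s_m^2 .
$$
Also $J_2\le Ca_m^2\int A^2d\lambda\le Ca_m^2s_m^2$ and $J_3\le Ca_ms_m^2$. Therefore
\begin{equation}\label{wass}
d_W\big(F^*,N(0,1)\big)\le Ca_m/s_m .
\end{equation}

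\medskip
{\it Step 3. A bound for the left tail.} We prove that, for all Borel sets $E$,
\begin{equation}\label{subg}
\log\e\,e^{-\theta(F_E-\e F_E)}\le C\theta^2\sigma^2(E),\qquad\theta\ge0 .
\end{equation}
We need a continuous form of Finner's inequality \cite{Fi}. Bounded overlap is used in a similar way for tail estimates in \cite{GLSS}. Write $\chi_B=\ind\{\Pi(B)<l\}$.

\begin{lem}\label{l5}
Let $\tau$ be a finite measure on the set of balls, with $\tau\{B:y\in B\}\le1$ for all $y$. Then, for every bounded measurable function $b$,
$$
\log\e\exp\int b(B)\chi_B\,\tau(dB)\le\int\log\e\,e^{b(B)\chi_B}\,\tau(dB).
$$
\end{lem}

For $j\in\mathbb Z$, let $\tau_j$ be the measure $\nu(dx)\,dr/r$ restricted to the balls $B=B(x,r)$ with $x\in E$, $r\le2\jb{x}$ and $e^j\le\lambda(B)<e^{j+1}$. Since
$$
\log\bar V(x,\Pi)=\log(2\jb{x})-\int_0^{2\jb{x}}(1-\chi_{B(x,r)})\,\frac{dr}r,
$$
we have, almost surely,
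$$
F_E-\e F_E=d\sum_jS_j,\qquad S_j=\int w(x)(\chi_B-\e\chi_B)\,\tau_j(dB).
$$
For fixed $x$, the admissible radii have $dr/r$-measure at most $C$, by Lemma \ref{l1}. Lemma \ref{l4} then gives $\tau_j\{B:y\in B\}\le u_j:=C(e^j+e^{\varepsilon j})$.

Apply Lemma \ref{l5} to $\tau_j/u_j$. Use \eqref{void} and the inequality $\log\e\,e^{-(\xi-\e\xi)}\le\e\xi^2/2$, valid for $\xi\ge0$. This gives
$$
\log\e\,e^{-\theta S_j}\le\frac{\theta^2u_j}2\int w(x)^2\,\e\chi_B\,\tau_j(dB)\le\theta^2c_j^2\sigma^2(E),\qquad c_j^2=Cu_j\exp(-e^j/4).
$$
The series $\sum_{j\in\mathbb Z}c_j$ converges. H\"older's inequality with weights proportional to $c_j$, followed by Fatou's lemma, proves \eqref{subg}.

\medskip
{\it Step 4. Non-normal limits.} Suppose that $a_m\ge cs_m$ along a sequence of $m$. We show that a subsequence of $F^*$ converges to a law which is neither normal nor degenerate.

{\it Part (4a). Separation of an independent part.} Choose $y_m$ with $t(y_m)\le0$ and $w(y_m)\ge ca_m$. By \eqref{onecell}, $t(y_m)$ is bounded, so $\jb{y_m}^\beta\asymp\log m$. Put $g_m=g(y_m)$ and $E_J=B(y_m,J/g_m)$.

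Passing to a subsequence, assume that $\sigma^2(E_J)/s_m^2\to\alpha_J$ for every $J\in\mathbb N$. The numbers $\alpha_J$ increase to a finite limit $\alpha_\infty$. Choose integers $J_m\to\infty$ so slowly that $J_m=o(\log m)$ and $\sigma^2(E_{3J_m})/s_m^2\to\alpha_\infty$. Set
$$
E'=E_{J_m}\cap\{t\le\sqrt{J_m}\},\qquad E''=E_{3J_m}^c\cap\{t\le\sqrt{J_m}\},\qquad H=E_{2J_m}.
$$
By this choice and Lemma \ref{l3}, $\sigma^2((E'\cup E'')^c)=o(s_m^2)$. For fixed $J$, \eqref{loc} shows that $t$ is bounded on $E_J$, so $E_J\subset E'$ eventually.

We claim that $M(x,y)\to\infty$ uniformly on $E'\times H^c$ and on $E''\times H$. If $|x-y|\le\jb{x}/2$, then $g(x)\asymp g_m$, because one of $x,y$ lies in $H$. In this case \eqref{M} gives $M\ge c\exp(cJ_m-\sqrt{J_m})$. Otherwise $v\ge\jb{x}^\beta/2\ge c(t(x)+\log m)$, and \eqref{M} gives $M\ge cm^c\exp(-\sqrt{J_m})$. The claim follows.

Apply the Poincar\'e inequality conditionally on $\Pi\cap H$. By \eqref{A}, Lemma \ref{l4} and the claim,
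$$
\e\big(F_{E'}-\e(F_{E'}\mid\Pi\cap H)\big)^2\le d^2\int_{H^c}A_{E'}^2\,d\lambda=o(s_m^2).
$$
In the same way $F_{E''}$ is within $o(s_m)$, in $L^2$, of a function of $\Pi\cap H^c$. Hence, along a further subsequence,
$$
s_m^{-1}(F_{E'}-\e F_{E'},\,F_{E''}-\e F_{E''})\stackrel{law}{\longrightarrow}(Z',Z''),\qquad
s_m^{-1}(F-\e F)\stackrel{law}{\longrightarrow}Z'+Z'',
$$
where $Z'$ and $Z''$ are independent.

{\it Part (4b). The variable $Z'$ is nondegenerate.} We have $\lambda(E_1)\asymp1$. The Mecke formula and \eqref{low} give
$$
\e\big[(F_{E'}-\e F_{E'})\,\Pi(E_1)\big]=\int_{E_1}\e\,\cD_yF_{E'}\,\lambda(dy)\le-cs_m .
$$
The variables $(F_{E'}-\e F_{E'})/s_m$ are centered and bounded in $L^2$, and $\Pi(E_1)$ is bounded in $L^4$. If $Z'$ were constant, it would be zero and the left-hand side would be $o(s_m)$. This is a contradiction.

{\it Part (4c). The left tail of $Z'$.} Fix $J$ and let $N_J=\Pi(E_{J+1})$, a Poisson variable with mean at most $C_J$. On $E_J$ we have $p\le C_Ja_mg_m^d$ by \eqref{loc}, and $\e\log(g_m\bar V(x,\Pi))\le C_J$ by \eqref{M} and \eqref{ker}. For $u\ge0$, the set $\{x\in E_J:g_m\bar V(x,\Pi)<e^{-u}\}$ is covered by $N_J$ balls of radius $e^{-u}/g_m$. Its volume is thus at most $C_Jg_m^{-d}\min\{1,N_Je^{-du}\}$. Integrating in $u$, we get
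$$
F_{E_J}-\e F_{E_J}\ge-C_Js_m\big(1+\log(1+N_J)\big).
$$
The tail of $\log(1+N_J)$ decays doubly exponentially, uniformly in $m$. To the set $E'\setminus E_J$ we apply \eqref{subg}, noting that $\limsup\sigma^2(E'\setminus E_J)/s_m^2\le\alpha_\infty-\alpha_J$. It follows that
$$
\limsup_{z\to\infty}z^{-2}\log\p(Z'<-z)\le-\frac c{\alpha_\infty-\alpha_J},
$$
with $c$ independent of $J$ and $c/0=\infty$. Letting $J\to\infty$, we obtain
\begin{equation}\label{tail}
z^{-2}\log\p(Z'<-z)\to-\infty .
\end{equation}
So $Z'$ is neither normal nor degenerate. By Cram\'er's theorem, independent summands of a normal variable are normal or constant. Therefore $Z'+Z''$ is neither normal nor degenerate. Since $\var\,F\asymp s_m^2$, Step 4 is complete.

\medskip
{\it Step 5. Fixed sample size.} Let $j\ge m/2$ and $i\ge1$. If $\bar V(x,\Y_{j+i})<\bar V(x,\Y_j)$, then one of the new points lies within distance $\bar V(x,\Y_{j+i})$ of $x$. Hence
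$$
0\le F_E(\Y_j)-F_E(\Y_{j+i})\le\sum_{h=1}^i\zeta_h,\qquad
\zeta_h=d\int\log_+\frac{\bar V(x,\Y_j)}{|x-Y_{j+h}|}\,P(dx).
$$
Given $\Y_j$, the $\zeta_h$ are i.i.d. By \eqref{ker} and \eqref{A}, $\e\zeta_1^2\le Cs_m^2/m$ and $\|\e(\zeta_1\mid\Y_j)\|_2\le C/m$. The second moment of the sum is therefore at most $C(is_m^2/m+i^2/m^2)$.

Use this bound conditionally on $N$, with $j=\min\{N,m\}$ and $i=|N-m|$. The event $\{N<m/2\}$ contributes at most $Ce^{-cm}\log^2m$. Thus, uniformly in $E$,
\begin{equation}\label{depo}
\e\big(F_E(\Pi)-F_E(\Y_m)\big)^2\le C\big(m^{-1/2}s_m^2+m^{-1}\big)=o(s_m^2),
\end{equation}
where the last equality uses \eqref{chi}. By Lemma \ref{l2}, $\Phi_m-F(\Y_m)$ is constant up to an exponentially small error in $L^2$. Consequently,
\begin{equation}\label{Phi}
\var\,\Phi_m\asymp s_m^2,\qquad\|\Phi_m^*-F^*\|_2\to0,
\end{equation}
where $\Phi_m^*$ is the standardized variable $\Phi_m$.

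\medskip
{\it Step 6. The first sample.} Put $\xi_i=-\log(\omega_d(n-1)q(X_i)R_{n,k}(i)^d)$ and $\tilde\eta_m=\eta_m-\Phi_m$. Then
\begin{equation}\label{dec}
\hD=\psi(k)-\psi(l)+\e\xi_1+\frac W{\sqrt n}+\Phi_m,\qquad
W=\frac1{\sqrt n}\sum_{i=1}^n\big(\xi_i-\e\xi_i+\tilde\eta_m(X_i)\big),
\end{equation}
and $\e(W\mid\Y_m)=0$. Lemma \ref{l2}, applied to $p$ with ranks $k$ and $k+1$, bounds every moment of $\xi_1$ and of $\log(R_{n,k+1}(1)/R_{n,k}(1))$ uniformly in $n$.

Deleting $X_i$ changes $\xi_j$ only if $X_i$ is one of the $k$ nearest neighbors of $X_j$. With the factor $n-1$ kept fixed, the change has size $d\log(R_{n,k+1}(j)/R_{n,k}(j))$. There are at most $C$ such $j$ for each $i$ \cite[Corollary 6.1]{GKKW}, and $k$ such $i$ for each $j$. The Efron--Stein inequality therefore gives $v_n:=n^{-1}\var\sum_i\xi_i\le C$.

Let $\pi_n(x)=\e(\sum_i(\xi_i-\e\xi_i)\mid X_1=x)$. Then $\int\pi_n\,dP=0$, and $\int\pi_n^2\,dP\le v_n$ by Bessel's inequality. We have
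$$
\var(W\mid\Y_m)=v_n+\int\tilde\eta_m^2\,dP+2\int(\eta_m-\psi(l))\,\pi_n\,dP .
$$
At two distinct Lebesgue points $x,x'$ of $q$, the pair $(\eta_m(x),\eta_m(x'))$ converges in law to two independent copies of $\log G_l$. This is the Poisson approximation for the counts in two disjoint balls; see Step 4 in the proof of \cite[Theorem 2]{BD}. The variable $\log G_l$ has mean $\psi(l)$ and variance $\psi'(l)>0$.

By Lemma \ref{l2} and dominated convergence, $\Phi_m\to\psi(l)$ and $\int(\eta_m-\psi(l))^2dP\to\psi'(l)$ in $L^2$. For the same reason, the kernel $\e[(\eta_m(x)-\psi(l))(\eta_m(x')-\psi(l))]$ tends to zero in $L^2(P\otimes P)$. So the last term in the conditional variance tends to zero in $L^2$, uniformly in $n$. We conclude that
\begin{equation}\label{cv}
\var(W\mid\Y_m)-v_n-\psi'(l)\to0\quad\text{in }L^1 .
\end{equation}

We use the following case of \cite[Theorem 3.4]{Ch}. Suppose that $f_i$ depends only on $X_i$ and its $k$ nearest neighbors, that $\max_i\|f_i\|_{12}\le b$, and that $n^{-1/2}\sum_if_i$ has variance $s^2>0$. Then the standardized sum is within Wasserstein distance $C(b^2s^{-2}n^{-1/6}+b^3s^{-3}n^{-1/4})$ of $N(0,1)$.

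Apply this conditionally on $\Y_m$. The conditional moments are bounded in probability, by Lemma \ref{l2}. In view of \eqref{cv}, the conditional law of $W^*=W/\|W\|_2$ given $\Y_m$ converges to $N(0,1)$ in probability.

\medskip
{\it Step 7. Conclusion.} The two random terms in \eqref{dec} are uncorrelated. Statement 1) follows from \eqref{Phi} and \eqref{cv}. Moreover,
$$
\hD^*=\sqrt{1-\vartheta^2}\,W^*+\vartheta\,\Phi_m^*,\qquad\vartheta^2\asymp\frac{s_m^2}{n^{-1}+s_m^2},
$$
where $W^*$ is asymptotically standard normal and asymptotically independent of $\Phi_m^*$.

Condition \eqref{crit} says that $\vartheta a_m/s_m\to0$. If it holds, every subsequence has a further subsequence along which $\vartheta\to0$ or $a_m/s_m\to0$. The limit is $N(0,1)$ in both cases, in the second by \eqref{wass}.

If \eqref{crit} fails, then $\vartheta$ and $a_m/s_m$ are both bounded away from zero along a subsequence, since both are bounded above. Step 4, \eqref{Phi} and Cram\'er's theorem give a further subsequence whose limit is neither normal nor degenerate. This proves 2).

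Applied to an arbitrary convergent subsequence, the same alternative shows that all limit points are nondegenerate. They have variance at most one. The convergence of types theorem now gives 3). $\square$

\section{Proof of Theorem \ref{t2}}

As in \cite{DG}, we separate the mass of the ball from the average density on it. The variable $G_{m,l}=mQ(B(x,V_m(x)))$ is $m$ times a Beta$(l,m-l+1)$ variable, for every $x$. Hence
\begin{equation}\label{meaneta}
\e\eta_m(x)=\psi(l)+\log m-\psi(m+1)-b_m(x),\qquad b_m(x)=\e\log\frac{I_q(x,V_m(x))}{q(x)} .
\end{equation}
This identity and its analogue for $p$ give \eqref{bias}.

We have $\log\varphi(v)\sim v^2/(2(d+2))$ at zero and $\log\varphi(v)\sim v$ at infinity. So $\Psi(u)\sim cu^{2/d}$ at zero and $\Psi(u)\sim\log u$ at infinity. It follows that
\begin{equation}\label{Psi}
h_l(u)\asymp\Psi(u)\asymp\log(1+u^{2/d}),\qquad
c\min\{1,z^{2/d}\}\le\frac{\Psi(uz)}{\Psi(u)}\le C\max\{1,z^{2/d}\}.
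\end{equation}
Also $\Psi(uz)/\Psi(u)\to1$ as $z\to1$, uniformly in $u>0$.

\medskip
{\it Step 1.} We show that, as $|x|\to\infty$,
\begin{equation}\label{profile}
\log\frac{I_q(x,r)}{q(x)}=(1+o(1))\,\Psi\big(\Xi(x)Q(B(x,r))\big)\qquad\text{uniformly in }0<r\le2\jb{x}.
\end{equation}
Denote the left-hand side by $\ell$, and put $v=|\nabla U_q(x)|r\asymp g(x)r$. The argument of $\Psi$ equals $\omega_dv^de^{\ell}$.

Fix $J$. For $v\le J$, Taylor's formula and \eqref{hess} give
$$
\ell=\log\varphi(v)+O(v^2\jb{x}^{-\beta})=(1+o(1))\log\varphi(v).
$$
So \eqref{profile} holds in this range, by the definition of $\Psi$. For $v>J$, Lemma \ref{l1} gives $\ell\ge cv-C$. Since $\Psi(u)\sim\log u$, the ratio $\Psi(\omega_dv^de^\ell)/\ell$ is then arbitrarily close to one when $J$ is large. This proves \eqref{profile}.

\medskip
{\it Step 2.} Substitute $r=V_m(x)$. On the event $V_m(x)>2\jb{x}$, fewer than $l$ observations lie in $B(0,1)$. This has probability at most $Ce^{-cm}$. On this event both $|\ell|$ and $\Psi(\Xi(x)Q(B(x,r)))$ are at most $C\jb{x}^\beta+d\log(1+\max_{j\le l}|Y_j|)$. The event thus contributes $O(e^{-cm}\jb{x}^\beta)$ to their expectations. This is negligible, because \eqref{Psi} gives $h_l(\Xi(x)/m)\ge cm^{-2/d}\jb{x}^\beta$ for large $|x|$.

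The density of $G_{m,l}$ converges to that of $G_l$ and is dominated by $Cz^{l-1}e^{-z/2}$. By \eqref{Psi}, $\e\Psi(uG_{m,l})/h_l(u)\to1$ uniformly in $u>0$. Therefore
\begin{equation}\label{point}
\frac{b_m(x)}{h_l(\Xi(x)/m)}\to1\qquad\text{as }\min\{m,|x|\}\to\infty .
\end{equation}

\medskip
{\it Step 3.} On a fixed ball, Taylor's formula gives, uniformly in $x$,
$$
\log\frac{I_q(x,r)}{q(x)}=\frac{r^2\Delta q(x)}{2(d+2)q(x)}+o(r^2),\qquad r\to0 .
$$
Also $mV_m(x)^d$ converges in law to $G_l/(\omega_dq(x))$. Outside the exceptional event of Step 2 it is at most $CG_{m,l}/q(x)$, by Lemma \ref{l1}. Hence $m^{2/d}b_m(x)$ is bounded on each fixed ball and converges to
$$
\frac{\e G_l^{2/d}}{2(d+2)\omega_d^{2/d}}\cdot\frac{\Delta q(x)}{q(x)^{1+2/d}} .
$$
This is the classical local expansion, as in \cite{DF,BSY}. Together with \eqref{point}, it yields
\begin{equation}\label{bound}
|b_m(x)|\le Ch_l(\Xi(x)/m)+Cm^{-2/d},\qquad x\in\R^d .
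\end{equation}
Statement 1) follows by dominated convergence, since $h_l(u)\le Cu^{2/d}$. In case 2), Fatou's lemma gives $m^{2/d}\e h_l(\Xi(X)/m)\to\infty$. Every fixed ball is then negligible, and \eqref{point} proves the statement. $\square$

\medskip
We record one consequence. For $\alpha=\min\{1/2,2/d\}$ we have $h_k(u)\le Cu^\alpha$ and $\int|\nabla\log p|^{\alpha d}p^{1-\alpha}dx<\infty$. So \eqref{bound}, applied to $p$, gives
\begin{equation}\label{ent}
b_{n-1,k}(p,p)=O\big(n^{-\min\{1/2,\,2/d\}}\big).
\end{equation}

\section{Proof of Theorem \ref{t3}}

{\it Step 1.} On the line the estimate is affine invariant, so let $Q=N(0,1)$ and $P=N(\mu,1/\gamma)$. Let $x_m>0$ solve $mq(x_m)=x_m$, and put $\alpha_\pm=p(\pm x_m)/(\gamma x_m)$. Elementary estimates of Gaussian integrals give
\begin{equation}\label{one}
T(m)=\p(|X|>x_m)\sim\alpha_++\alpha_-,\qquad\frac{\alpha_+}{\alpha_-}=e^{2\gamma\mu x_m},\qquad a_m\asymp s_m\asymp T(m).
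\end{equation}
By \eqref{dec}, \eqref{cv} and \eqref{ent}, $\hD-D=\Phi_m-\psi(l)+O(n^{-1/2})$ in $L^2$. It remains to study $\Phi_m-\psi(l)$.

\medskip
{\it Step 2.} Set $\Phi_m(E)=\int_E(\eta_m-\psi(l))\,dP$. By \eqref{varF}, \eqref{depo}, \eqref{meaneta} and \eqref{bound},
$$
\|\Phi_m(E)\|_2\le C\sigma(E)+C\int_Eh_l(\Xi/m)\,dP+o(T(m)).
$$
Consider the two windows $E_J^\pm=\{\pm(x_m+v/x_m):|v|\le J\}$. Between them, the integral of $p^2/(mq)$ is at most $Ce^{-(1-2\gamma)J}T(m)^2$ for large $m$. Beyond them, Lemma \ref{l3} bounds $\sigma^2$ by $Ce^{-\varepsilon J}T(m)^2$.

Outside the windows we have $|\log(\Xi/m)|\ge J/2$ for large $m$. By regular variation of $T$ and Potter's bounds \cite[Theorem 1.5.6]{BGT}, the integral of $h_l(\Xi/m)$ over this region is asymptotically at most
$$
T(m)\int_{|\log u|\ge J/2}\gamma u^{-\gamma-1}h_l(u)\,du\le Ce^{-cJ}T(m).
$$
Thus, for sets $E$ disjoint from both windows,
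\begin{equation}\label{off}
\limsup_{m\to\infty}\|\Phi_m(E)\|_2/T(m)\le Ce^{-cJ}.
\end{equation}

\medskip
{\it Step 3.} In the windows, \eqref{depo} allows us to replace $\Y_m$ by $\Pi$. In the coordinate $v$, the intensity of $\Pi$ is $\exp(-v-v^2/(2x_m^2))$. For each fixed $J'$, the restrictions of the two rescaled processes to $[-J',\infty)$ are eventually independent. They converge in total variation to Poisson processes with intensity $e^{-v}$. With probability tending to one as $J'\to\infty$, these restrictions determine all the $l$-th neighbor distances in the windows.

Uniformly for $|v|\le J$, we have $P(dx)=(1+o(1))\alpha_\pm\gamma e^{-\gamma v}dv$. Also $\eta_m=\log(2e^{-v}\rho)+o(1)$, where $\rho$ is the rescaled $l$-th neighbor distance. By \eqref{one}, $\alpha_\pm/T(m)$ converge to limits $\theta_\pm$. These are both $1/2$ if $\mu=0$, and are $0$ and $1$ in some order otherwise. Hence
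$$
T(m)^{-1}\big(\Phi_m(E_J^+),\Phi_m(E_J^-)\big)\stackrel{law}{\longrightarrow}(\theta_+Z_J,\theta_-\widetilde Z_J),
$$
jointly for any finite set of $J$, where $(\widetilde Z_J)$ is an independent copy of $(Z_J)$.

Fatou's lemma and \eqref{off} give $\|Z_{J'}-Z_J\|_2\le Ce^{-cJ}$ for $J'>J$. So $Z$ exists, and \eqref{off} yields the asserted convergence in law.

Finally, take $\mu\ne0$. Since $a_m\asymp s_m$, Step 4 of Section 3 applies. The point $y_m$ lies within $O(1/x_m)$ of the dominant one of the points $\pm x_m$, and the bounds of Step 2 give $\sigma(E'')=o(s_m)$. Thus $Z''=0$, and $Z$ is an increasing affine function of $Z'$. Its nondegeneracy and its tail estimate follow from Part (4b) and \eqref{tail}. $\square$

\appendix
\section{Proofs of auxiliary results}

{\it Proof of Lemma \ref{l1}.} For $x$ in a fixed ball, all the balls involved lie in a bounded set. There $q\asymp1$, and both claims are clear. Let $|x|$ be large.

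Put $x'=x-rx/(8|x|)$. Then $|x'|\ge|x|/2$ and $U_q(x')\le U_q(x)-cg(x)r$. The ball with center $x'$ and radius $\frac12\min\{r,1/g(x')\}$ lies in $B(x,r)$. By \eqref{loc}, its mass is at least $cq(x)e^{cg(x)r}\min\{r,1/g(x)\}^d$. Decreasing $c$ gives the first claim.

By \eqref{class}, $q(\theta y)\ge cq(y)$ for all $y$ and all $\theta\in[0,1]$. Hence $Q(B(\theta x,\theta r))\ge cQ(B(x,r))$ for $\theta\in[1/2,1]$. Take $\theta=1-3jr/|x|$ for the integers $0\le j\le r'/(24r)$. The resulting balls are disjoint and lie in $B(x,r')$. This gives the second claim. $\square$

\medskip
{\it Proof of Lemma \ref{l2}.} The inequality $V_m(x)>2\jb{x}$ forces $B(0,1)$ to contain fewer than $l$ observations, which has probability at most $Ce^{-cm}$. In addition, $1\le V_m(x)/\bar V(x,\Y_m)\le1+\max_{j\le l}|Y_j|$. The second bound follows from the Cauchy--Schwarz inequality.

Let $G_{m,l}=mQ(B(x,V_m(x)))$. It is $m$ times a Beta$(l,m-l+1)$ variable, so each moment of $\log G_{m,l}$ is bounded in $m$. The boundedness of $q$ and Lemma \ref{l1} give
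$$
\log G_{m,l}+\log q(x)-C\le\eta_m(x)\le\log G_{m,l}+C+d\log\frac{V_m(x)}{\bar V(x,\Y_m)} .
$$
This proves the first bound. $\square$

\medskip
{\it Proof of Lemma \ref{l3}.} For some $C_0>0$ we have $\{t\le-C_0\}\subset\Omega_m\subset\{t\le C_0\}$. Hence $\sup_{\Omega_m}w\asymp a_m$ and $\sigma^2(\Omega_m)\asymp s_m^2$.

For large $m$, the region $\{t\ge-C_0-1\}$ lies outside any prescribed ball. In this region use $t$ and $\theta=x/|x|$ as coordinates. Then
$$
w\asymp e^{-U_p+\varepsilon t}g^{-d},\qquad w^2\,d\nu\asymp e^{-2U_p+\varepsilon t}g^{-d-1}|x|^{d-1}\,dt\,d\theta .
$$
We have $\partial_tU_p\ge2\varepsilon$, whereas $\partial_t\log g$ and $\partial_t\log|x|$ are $O(|x|^{-\beta})$. So the first right-hand side decreases in $t$, and the density in the second has logarithmic derivative at most $-\varepsilon$. Comparison along each ray with the layer $\{-C_0-1\le t\le-C_0\}\subset\Omega_m$ proves all the assertions. $\square$

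\medskip
{\it Proof of Lemma \ref{l4}.} The first assertion holds because $Q(B(x,|x-Y_1|))$ is uniform on $[0,1]$.

Stone's lemma \cite[Lemma 6.2]{GKKW} states that $Q\{x:Q(B(x,|x-y|))\le u\}\le C_du$ for all $y$ and $u$. Hence the part of $\{x:M(x,y)\le u\}$ in $\{t\le0\}$ has $\nu$-measure at most $Cu$. On the other part, \eqref{M} gives $e^{-\varepsilon t(x)}\le Cu^\varepsilon v^{-\varepsilon d}e^{-c\varepsilon v}$. It remains to check that
$$
\sup_y\int g(x)^dv^{-\varepsilon d}e^{-c\varepsilon v}\,dx<\infty,\qquad v=g(x)|x-y| .
$$
Where $|x-y|\le\jb{x}/2$, use $g(x)\asymp g(y)$, rescale by $g(y)$, and recall that $\varepsilon<1$. Elsewhere use $v\ge\jb{x}^\beta/2$. $\square$

\medskip
{\it Proof of Lemma \ref{l5}.} Finner's inequality \cite{Fi} concerns nonnegative functions $f_i$ of independent variables. It states that $\e\prod_if_i^{\alpha_i}\le\prod_i(\e f_i)^{\alpha_i}$ for $\alpha_i>0$, provided that, for each variable, the $\alpha_i$ of the functions depending on it sum to at most one. For a finite list of balls, possibly with repetitions, apply it to the independent counts of $\Pi$ in the atoms generated by the balls.

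In general, approximate $b$ by simple functions. Approximate each ball from inside by a member of a growing finite family, consisting of the empty set and balls with rational centers and radii. The overlap bound is preserved. A given sphere almost surely contains no point of $\Pi$, so the indicators converge. Bounded convergence completes the proof. $\square$

\medskip
{\it Proof of Corollary \ref{c1}.} Let $y$ maximize $\phi=U_q-U_p$ on the compact set $\{t\le0\}$. By Lemma \ref{l3}, $w(y)\asymp a_m$. Either $\nabla\phi(y)=0$, or $y$ is a boundary point and $\nabla\phi(y)$ is parallel to $\nabla t(y)\ne0$. In both cases the two gradients are multiples of one unit vector $e$, and their lengths are at most $Cg(y)$.

By \eqref{hess}, both $\phi$ and $t$ vary by $O(1)$ on the slab
$$
\big\{y+z:\ |z|\le\tfrac12\jb{y}^{1-\beta/2},\ |z\cdot e|\le1/(2g(y))\big\}.
$$
Its volume is at least $cg(y)^{-d}\jb{y}^{\beta(d-1)/2}$. Integrating $w^2d\nu$ over it, we get
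$$
s_m^2\ge ca_m^2e^{|t(y)|}\jb{y}^{\beta(d-1)/2}\ge ca_m^2(\log m)^{(d-1)/2}.
$$
The last inequality holds because $\log m\le C\jb{y}^\beta+|t(y)|$. Now apply Theorem \ref{t1}. $\square$

\medskip
{\it Proof of Corollary \ref{c2}.} Put $U(x)=|x|^2/2-\max_ix_i^2/4$ and $\theta=x/|x|$. Then
$$
q\asymp e^{-U},\qquad p\asymp e^{-\gamma(\theta)U},\qquad\gamma(\theta)=\big(8-4\max_i\theta_i^2\big)^{-1}\le\tfrac14 .
$$
In particular \eqref{chi} holds. The minimum $\gamma_*$ of $\gamma(\theta)$ is attained at the $2^d$ diagonal directions, and $\gamma(\theta)-\gamma_*$ is comparable to the distance from that set. So $\int e^{-2u\gamma(\theta)}d\theta\asymp u^{1-d}e^{-2u\gamma_*}$ for large $u$.

Define $u$ by $e^u=m(\log m)^{-d/2}$. The set $\Omega_m$ lies between $\{U\le u-C\}$ and $\{U\le u+C\}$, and $dx\asymp U^{d/2-1}dU\,d\theta$. Therefore
$$
s_m^2\asymp m^{-1}u^{-d/2}e^{(1-2\gamma_*)u}\asymp m^{-2}e^{2(1-\gamma_*)u}\asymp a_m^2 .
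$$
For $n\ge m$ we have $n^{-1}=o(s_m^2)$, so \eqref{crit} fails. $\square$

\medskip
{\it Proof of Corollary \ref{c3}.} Use the coordinates $z=\Sigma_Y^{-1/2}(x-\mu_Y)$. Write $z=z'+z''$, where $z'$ is in the top eigenspace of $S$ and $z''$ is orthogonal to it. On the sphere $|z|=r$,
$$
\log p=\mathrm{const}-\gamma r^2/2+\gamma z_0\cdot z'-H(z''),
$$
where $z_0$ lies in the top eigenspace, $|z_0|=\delta$, and $H$ is a quadratic polynomial with positive definite leading part. Integration over $z''$ and over the sphere of $z'$ gives
\begin{equation}\label{sph}
\int_{|z|=r}p^j\,dS\asymp r^\kappa\exp(-j\gamma r^2/2+j\gamma\delta r),\qquad j=1,2,\quad r\ge1 .
\end{equation}
For $z=r\theta$ with $|\theta|=1$, we have $\Xi=c(\theta)r^de^{r^2/2}$, where $c(\theta)\asymp1$. So the boundaries of $\{\Xi\le m\}$ and of $\Omega_m$ both lie where $r^2=L^2-2d\log L+O(1)$. Radial integration of \eqref{sph} gives the order of $T(m)$ and statement 2).

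Write $T(u)=\int T(u,\theta)\,d\theta$ in polar coordinates, and put $\gamma(\theta)=\theta\cdot S^{-1}\theta\ge\gamma$. The usual Gaussian tail estimate gives, uniformly in $\theta$,
$$
T(u,\theta)=u^{-\gamma(\theta)+o(1)},\qquad T(bu,\theta)/T(u,\theta)\to b^{-\gamma(\theta)}\quad(b>0).
$$
For each $\gamma'>\gamma$, the directions with $\gamma(\theta)>\gamma'$ contribute $o(T(u))$. Hence $T$ is regularly varying with index $-\gamma$.

If $\gamma<2/d$, case 2) of Theorem \ref{t2} applies. Potter's bounds and \eqref{Psi} justify the limit
$$
\frac{\e h_l(\Xi(X)/m)}{T(m)}=\int_0^\infty\frac{T(mu)}{T(m)}\,dh_l(u)\to\int_0^\infty u^{-\gamma}dh_l(u)=\e G_l^\gamma\int_0^\infty u^{-\gamma}d\Psi(u).
$$
This proves 1). Statement 3) follows from 1), 2), \eqref{bias}, \eqref{ent} and Theorem \ref{t1}.

In 4), the case $d\ge2$ is Corollary \ref{c1}. For $d=1$ and $\gamma<1/2$, condition \eqref{crit} fails by \eqref{one}. For $d=1$ and $\gamma=1/2$, the function $p^2/q$ is proportional to $e^{\pm\delta z}$, and $p/q$ attains its maximum over $\Omega_m$ at an endpoint. Hence $a_m^2\le Ce^{\delta L}/(mL)$ and $s_m^2\ge ce^{\delta L}/m$, so \eqref{crit} holds. $\square$

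\medskip
{\it Proof of Proposition \ref{p1}.} Keep the coordinates $z$, and put $L_1^2=L^2+2d\log L$. Then $Q(|z|>L_1)=o(1/m)$. Take a smooth function $\chi:\R\to[0,1]$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
$$
\phi=L^{-J-1}\chi\big(L(|z|-L_1)\big)-c_m,
$$
where $c_m=o(1/m)$ is chosen so that $Q'=e^\phi Q$ is a probability measure. For large $m$, $Q'\in\mathcal N$. The total variation distance between $Q^{\otimes m}$ and $(Q')^{\otimes m}$ tends to zero. On the other hand, \eqref{sph} gives
$$
D(P\|Q)-D(P\|Q')=\int\phi\,dP\ge L^{-J-1}P(|z|>L_1+1/L)-c_m\ge cT(m)L^{-J-1-2\gamma d}.
$$
No number is within less than half of this gap from both divergences. The two error probabilities therefore sum to at least $1-o(1)$, which proves the claim. $\square$

\end{document}
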